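# Concave minimization subject to separable quadratic constraints in fixed dimension: branch and bound within the optimal factor of the best partition

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

A rectangular branch and bound method of Al-Khayyal, Horst and Pardalos minimizes a concave function subject to separable quadratic constraints, and is known to converge. We give a different branch and bound method whose cost on every instance is controlled by the best partition for that instance. The dimension $n\ge2$ is fixed. Cost is the number of objective values taken in a slightly enlarged rectangle, and the constraints are handled exactly. If some family of $N$ rectangles or simplices proves a lower bound within $\varepsilon$ of the minimum, our method finds and certifies a feasible $\varepsilon$-optimal point with $O(N\log^{n-1}(1/\varepsilon))$ values. It never needs more than $O(\varepsilon^{-(n-1)/2})$ values. No derivatives, Lipschitz constants or constraint qualifications are used.

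When the number of constraints is unrestricted, both estimates are optimal up to a constant factor, even for randomized methods that see supergradients. We also compare the method with the smallest set of objective values that proves the bound, and determine the best exponents in that comparison.

## Introduction

We study the problem

$$\text{global min } f(x)\quad\text{s.t.}\quad g_i(x):=\sum_{k=1}^n\Big(\tfrac12p_{ik}x_k^2+q_{ik}x_k+r_{ik}\Big)\le0,\ \ i=1,\dots,m,\quad x\in M_0,\tag{1}$$

where $M_0$ is an $n$-rectangle, $n\ge 2$, and $f$ is concave on an open convex set containing $M_0$. The feasible set $D$ is assumed nonempty, and $f^*=\min f(D)$. After scaling the variables, $M_0=[0,1]^n$. We fix $\theta\in(0,1]$ such that $\Omega=[-\theta,1+\theta]^n$ lies in the domain of $f$, and we evaluate $f$ only in $\Omega$. A point $x\in D$ is $\varepsilon$-optimal if $f(x)\le f^*+\varepsilon$. For $\varepsilon>0$ put

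$$\Delta=f^*-\min f(\Omega),\qquad \delta=\frac{\theta\varepsilon}{\Delta+2\varepsilon},\qquad L=\log_2(1/\delta)\ge1.\tag{2}$$

These three numbers occur only in the analysis. The symbols $c_n,C_n$ stand for positive constants that depend only on $n$ and may change from line to line.

Al-Khayyal, Horst and Pardalos [2, Theorem 1] proved that the lower bounds of their rectangular algorithm tend to $f^*$. The upper bounds do so as well, provided that a feasible point is known in every partition set. Their theorem gives no rate. As we shall see, their algorithm can require of order $\varepsilon^{-(n-1)}$ rectangles on an instance where a bounded number of simplices would do.

It is therefore natural to ask how closely one algorithm can follow the best partition, chosen with full knowledge of $f$. Let $N(\varepsilon)$ be the least number of polytopes, each with at most $2^n$ vertices, whose vertex values prove that $f\ge f^*-\varepsilon$ on $D$ (Definition 3). We construct an algorithm whose lower and upper bounds both converge, and which closes the gap to $\varepsilon$ with at most

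$$C_n\min\{N(\varepsilon)L^{n-1},\ \delta^{-(n-1)/2}\}$$

values of $f$ (Theorem 1). If any correct deterministic method solves the instance with $Q$ queries, ours uses at most $C_n(Q+1)^{\lceil n/2\rceil}L^{n-1}$ values (Corollary 1). Theorem 2 shows that none of these exponents can be lowered. Its examples are polytopes that depend on $\varepsilon$, with no bound on $m$.

The constants grow quickly with $n$, so the results concern fixed dimension. The algorithm also performs exact operations on the feasible set, which are stronger than the deletion test of [2] and are the source of its feasible points. For fixed $n$ they take polynomial time in a real-number model. We describe a variant that uses only the test of [2] and returns nearly feasible points.

The general convergence theory of partition methods is given in [12]. Convergent upper bounds under a constraint qualification are obtained in [14], and the number of boxes near minimizers of smooth problems is estimated in [13]. The closest instance-wise results that we know in the literature concern Lipschitz objectives [10], [4], [18] and the chord algorithm for planar convex curves [8]. They do not compare an algorithm for concave minimization with arbitrary partitions. The worst-case order $\varepsilon^{-(n-1)/2}$ is classical in polytope approximation [7], and we do not claim it as a new rate.

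Several of our tools come from convex approximation. Separated sets in the intrinsic metric of a known convex body are used by Abdelkader and Mount [1]. Arya, da Fonseca and Mount [3] obtain instance-optimal coverings by Macbeath regions. Vernicos and Walsh [17] bound Hilbert volumes in a polytope in terms of its flags. Lemmas 5 and 6 are packing estimates of the same kind, proved here in the form we need. The neighbor lists are borrowed from the construction of nets in a fixed metric [11]. In our problem the convex body is an unknown level set which shrinks during the computation. The main new step, Lemma 4, shows that a net can be maintained through all these changes with a bounded number of function values per net point.

## Branch and bound algorithm

Let $E$ be the closure of the set of extreme points of $\operatorname{conv}D$. It is a compact subset of $D$ lying on the boundary of $\operatorname{conv}D$, and concavity gives $\min f(E)=f^*$. The algorithm maintains

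- a finite set $X\subset E$ of *centers*, which supply the upper bound,
- compact *pieces* $A_x$ ($x\in X$) that cover $E$, with $x\in A_x\subset E$,
- a nondecreasing *level* $\gamma$, which supplies the lower bound,
- a graph on $X$ that records which pieces may be close to each other.

Each step subdivides one piece. A part that lies close to an existing center is merged into the piece of that center, which prevents unnecessary subdivisions from accumulating. Closeness is measured in the level set

$$K(\gamma)=\{x\in\Omega: f(x)\ge\gamma\}.$$

## Distances in level sets

**Definition 1:** Let $K\subset R^n$ be compact and convex with nonempty interior. For $x,y\in\operatorname{int}K$ and $h\in R^n$ put

$$d_K(x,y)=\sup_a|\log a(x)-\log a(y)|,\qquad \|h\|_x=\sup_a\frac{|a(x+h)-a(x)|}{a(x)},$$

where $a$ ranges over the affine functions that are positive on $\operatorname{int}K$. Let

$$\rho=\frac1{40n},\qquad P=(1+12/\rho)^n.$$

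A subset of $\operatorname{int}K$ is *separated in $K$* if any two of its points are at distance greater than $\rho$.

Here $d_K$ is Thompson's metric [16], and the unit ball of the norm $\|\cdot\|_x$, placed at $x$, is the Macbeath region of $x$. The following properties are standard.

**Lemma 1:** Let $x,y,z\in\operatorname{int}K$.

(a) $\|h\|_x\le1$ if and only if $x\pm h\in K$. If $\|h\|_x<1$, then $x\pm h\in\operatorname{int}K$.

(b) If $K\subset K'$, then $d_{K'}(x,y)\le d_K(x,y)$.

(c) For $t>0$, we have $d_K(x,y)\le t$ if and only if $K$ contains both $(y-e^{-t}x)/(1-e^{-t})$ and $(x-e^{-t}y)/(1-e^{-t})$.

(d) $\log(1+\|y-x\|_x)\le d_K(x,y)$.

(e) If $\|y-x\|_x\le s$ and $\|z-x\|_x\le s$, where $s<1$, then $d_K(y,z)\le\|y-z\|_x/(1-s)$.

(f) At most $P$ points of a separated set lie within distance $1$ of $x$.

**Proof:** A point belongs to $K$ exactly when all the functions $a$ are nonnegative there. This gives (a) and (c). Enlarging $K$ leaves fewer functions $a$, which gives (b). For (d), note that $|a(y)/a(x)-1|\le e^{d_K(x,y)}-1$. Part (e) follows from

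$$|\log a(y)-\log a(z)|\le\frac{a(x)\,\|y-z\|_x}{\min\{a(y),a(z)\}}.$$

Now let $y,z$ be distinct points of a separated set within distance $1$ of $x$. The last inequality gives $\|y-z\|_x\ge d_K(y,z)/e>\rho/3$, and (d) gives $\|y-x\|_x<2$. The norm balls of radius $\rho/6$ about such points are thus disjoint and lie in a ball of radius $2+\rho/6$. Comparing volumes proves (f). ∎

By (c), two values of $f$ decide whether $d_{K(\gamma)}(x,y)\le t$. By (b), distances can only increase when $\gamma$ rises.

## Lower and upper bounds

**Definition 2:** Let $k$ be the dimension of the linear span of $A_x-x$. A *frame* of $A_x$ is a system $v_1,\dots,v_k\in A_x-x$ spanning a parallelotope of largest $k$-dimensional volume. The *test value* of $x$ is

$$\tau(x)=\min\{f(x),\ f(x\pm4nv_1),\dots,f(x\pm4nv_k)\},$$

where a point outside $\Omega$ contributes $-\infty$.

This is Auerbach's choice of a basis. By Cramer's rule,

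$$A_x\subset\Big\{x+\sum_{j=1}^k t_jv_j:\ |t_j|\le1\Big\}.\tag{3}$$

**Lemma 2:** If $\gamma$ is real and $\gamma\le\tau(x)$, then

$$x\pm4(p-x)\in K(\gamma)\quad\text{for all }p\in A_x.\tag{4}$$

Whenever (4) holds, $\min f(A_x)\ge\frac34f(x)+\frac14\gamma$.

**Proof:** By (3), $4(p-x)=\sum_j(t_j/n)\,4nv_j$ with $\sum_j|t_j|/n\le1$. Hence $x\pm4(p-x)$ are convex combinations of $x$ and the points $x\pm4nv_j$, all of which lie in $K(\gamma)$. The second assertion follows from concavity and $p=\frac34x+\frac14(x+4(p-x))$. ∎

The centers are feasible, so $\min f(X)$ is an upper bound for $f^*$.

## The algorithm

A tolerance $\varepsilon\ge0$ is given. We write $d_r$ for the distance in $K(\gamma_r)$.

**Step 0.** Let $\gamma_0$ be the least value of $f$ at a vertex of $\Omega$, so that $K(\gamma_0)=\Omega$. Choose a maximal subset $X$ of $E$ that is separated in $\Omega$; it is finite by compactness. Set $A_x=\{p\in E:d_0(x,p)\le\rho\}$ for $x\in X$. Join two centers by an edge if their distance is at most $1$. Compute a frame and the test value for each center.

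**Step r** $(r=1,2,\dots)$.

r.1 Select a center $x$ with least test value. Choose $x^r\in\operatorname{argmin}f(X)$ and set

$$\gamma_r=\max\{\gamma_{r-1},\tau(x)\},\qquad\alpha_r=f(x^r),\qquad\beta_r=\tfrac34\alpha_r+\tfrac14\gamma_r.$$

If $\alpha_r-\beta_r\le\varepsilon$, stop and return $x^r$ and $\beta_r$.

r.2 Remove every edge $xy$ with $d_r(x,y)>1$. Let $Y$ consist of $x$ and its remaining neighbors.

r.3 Divide the parallelotope (3) into closed cells by cutting the range of each $t_j$ into $40n^2$ equal intervals. Delete the cells that miss $A_x$, and call the intersections of the others with $A_x$ the *parts*. Reset $A_x$ to $\{x\}$.

r.4 For each part $B$ in turn, choose $z\in B$. If $d_r(z,y)\le\rho$ for some $y\in Y$, add $B$ to $A_y$ for one such $y$. Otherwise insert $z$ in $X$ and in $Y$, and set $A_z=B$.

r.5 Join every two members of $Y$. Recompute their frames and test values, and go to Step $r+1$.

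A step that does not stop is called *completed*, and $X_r$ denotes the set of centers at its end.

**Lemma 3:** Whenever r.1 is executed, $\beta_r\le f^*\le\alpha_r$. If Step $r\ge1$ does not stop, then $\gamma_r<f^*-3\varepsilon$, so $d_r$ is defined on $E$. At the end of each completed Step $r\ge0$:

(i) the pieces cover $E$, and each of them satisfies (4) with $\gamma=\gamma_r$;

(ii) $X_r$ is separated in $K(\gamma_r)$;

(iii) distinct centers $y,y'$ are joined whenever there are $p\in A_y$ and $p'\in A_{y'}$ with $d_r(p,p')\le\rho$.

Moreover, if a part $B$ is given in r.4 to an old or new center $y$, then

$$d_r(p,y)\le2\rho\quad\text{for all }p\in B.\tag{5}$$

**Proof:** For $r=0$, maximality of $X$ shows that the pieces cover $E$. Property (4) follows from Lemma 1(a),(d) and $e^\rho-1\le\frac14$. Property (ii) holds by construction, and (iii) follows from $3\rho\le1$.

Assume (i)–(iii) for $r-1$. After r.1, every piece satisfies (4) with $\gamma=\gamma_r$. Indeed, either the level has not changed, or it equals the least test value and Lemma 2 applies. Lemma 2 then gives $\beta_r\le\min f(E)=f^*$. If the algorithm does not stop, then $\alpha_r-\gamma_r>4\varepsilon$, and

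$$f^*\ge\beta_r=\gamma_r+\tfrac34(\alpha_r-\gamma_r)>\gamma_r+3\varepsilon.$$

By continuity of $f$, it follows that $E\subset\operatorname{int}K(\gamma_r)$.

Let $A'_y$ denote the pieces at the beginning of the step, and take all norms in $K(\gamma_r)$. By (4) and Lemma 1(a),(e),

$$\|p-y\|_y\le\tfrac14\quad\text{and}\quad d_r(p,y)\le\tfrac13\qquad(p\in A'_y).\tag{6}$$

In particular, $\|v_j\|_x\le\frac14$ for the frame of the selected piece. Two points $p,z$ of one part therefore satisfy

$$\|p-z\|_x\le n\cdot\frac{2}{40n^2}\cdot\frac14=\frac\rho2,$$

and Lemma 1(e) gives $d_r(p,z)\le\rho$. This proves (5). Since $e^{2\rho}-1\le\frac14$ and every part is assigned, (i) follows.

We next observe that

$$p\in A'_x,\quad p'\in A'_{y'},\quad d_r(p,p')\le\rho\quad\Longrightarrow\quad y'\in Y\text{ after r.2}.\tag{7}$$

This is clear if $y'=x$. Otherwise $d_{r-1}(p,p')\le\rho$, so the edge $xy'$ was present. It survives r.2 because $d_r(x,y')\le\frac13+\rho+\frac13\le1$.

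The old centers remain separated, since $d_r\ge d_{r-1}$. A new center $z$ is farther than $\rho$ from the centers in $Y$ by the test in r.4. It is farther than $\rho$ from every other center $y'$ by (7) with $p=z$ and $p'=y'$. This proves (ii).

For (iii), call a membership $p\in A_y$ at the end of the step *inherited* if $y\ne x$ is an old center and $p\in A'_y$. A membership that is not inherited has $y\in Y$ and $p\in A'_x$. If both memberships in (iii) are inherited, the edge $yy'$ existed before and was not removed. Otherwise both centers belong to $Y$, directly or by (7), and they are joined in r.5. ∎

A step need not create a center, and the level may change many times. Nevertheless the number of centers controls the whole cost.

**Lemma 4:** If Steps $0,\dots,R$ are completed, then $R\le2P|X_R|$, and these steps use at most $C_n|X_R|$ values of $f$.

**Proof:** Let $x$ be selected in a completed Step $r\ge1$. Then $\tau(x)\le\gamma_r<f(x)$. Hence one of the points $x\pm4nv_j$ lies outside $\Omega$ or has value at most $\gamma_r$. This point is not interior to $K(\gamma_r)$, because concavity and $f(x)>\gamma_r$ force $f>\gamma_r$ on the interior. Thus $\|v_j\|_x\ge1/(4n)$, and the point $p=x+v_j$ of the selected piece satisfies

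$$d_r(x,p)\ge\log\Big(1+\frac1{4n}\Big)\ge\frac1{5n}=8\rho.$$

Let $y$ be a center that receives a part containing $p$. Every member of $Y$ is within distance $1$ of $x$, by r.2 and (6). Together with (5), this gives

$$6\rho\le d_r(x,y)\le1.\tag{8}$$

Charge Step $r$ to the ordered pair $(x,y)$.

No pair is charged twice. Suppose that a later Step $r'$ is also charged to $(x,y)$, through a point $p'\ne x$. The piece $A_x$ was reset in Step $r$, so $p'$ was given to $x$ in some Step $t$ with $r\le t<r'$. By (5) and the monotonicity of the distances,

$$d_r(x,y)\le d_t(x,p')+d_{r'}(p',y)\le4\rho,$$

which contradicts (8).

Now consider a pair charged in Step $r$, and let its younger member be created in Step $t\le r$, with ties broken arbitrarily. The other member belongs to $X_t$ and, by (8), is within $d_t$-distance $1$ of the younger one. By Lemma 1(f), a given younger member has at most $P$ such partners. Hence $R\le2P|X_R|$.

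It remains to count the values of $f$. Step 0 uses at most $2^n+(2n+1)|X_0|$, since distances in $\Omega$ require none. Lemma 1(f) gives $|Y|\le P$, so r.4 and r.5 use at most $C_n$ values per step. In r.2, each edge examined costs at most two values, and at most $P$ of these edges are retained per step. The total number of removals is at most the total number of insertions, which is at most $P|X_0|+P^2R$. Summing proves the assertion. ∎

## The size of separated sets

In this section $K\subset\Omega$ is compact and convex, $X$ is a finite set separated in $K$, and

$$x+[-\delta,\delta]^n\subset K\quad\text{for all }x\in X.\tag{9}$$

**Lemma 5:** If $X$ lies on the boundary of a compact convex set, then every simplex $S\subset K$ contains at most $C_nL^{n-1}$ points of $X$.

**Proof:** Let $w_0,\dots,w_k$ be the vertices of $S$, where $k\le n$, and let $t_0(x),\dots,t_k(x)$ be the barycentric coordinates. At the cost of a factor $n+1$, we count only the points whose largest coordinate is $t_0$. For such a point, $x\pm t_i(x)(w_i-w_0)\in S$. Also $\|w_i-w_0\|_x\le3/\delta$ by (9). Therefore

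$$(t_i(x)+\delta)\,\|w_i-w_0\|_x\le4,\qquad i=1,\dots,k.$$

Put $\sigma=\rho/(8n)$ and $s_j=\delta((1+\sigma)^j-1)$ for $j\ge0$. The interval $[s_j,s_{j+1})$ has length $\sigma(s_j+\delta)$, and the first $J\le C_nL$ of these intervals cover $[0,1]$. Their products form $J^k$ cells in the coordinates $t=(t_1,\dots,t_k)$. If $x$ and $y$ lie in the same cell, then

$$\|y-x\|_x\le\sum_{i=1}^k\sigma(t_i(x)+\delta)\|w_i-w_0\|_x\le\rho/2,$$

so $d_K(x,y)\le\rho$. Each cell thus contains at most one of the points counted. This settles the case $k<n$.

Let $k=n$. A supporting hyperplane at $x$ gives a vector $u\ne0$ with $u\cdot(t(y)-t(x))\le0$ for all $y\in X\cap S$. Label $x$ by a vector $e\in\{-1,1\}^n$ such that $e_iu_i\ge0$ for all $i$. Suppose that the index vector of the cell of $y$ exceeded that of $x$ by a positive multiple of $e$. Then $e_i(t_i(y)-t_i(x))>0$ for all $i$, whence $u\cdot(t(y)-t(x))>0$, which is impossible. So each line of cells in direction $e$ contains at most one point labeled $e$. There are $2^n$ labels, and at most $nJ^{n-1}$ lines for each. ∎

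**Lemma 6:** $|X|\le C_n\delta^{-(n-1)/2}$.

**Proof:** For $z\in K$ and a Euclidean unit vector $u$, let $w(z,u)=\max_{y\in K}u\cdot(y-z)$. We first show that for all $t>0$

$$\operatorname{meas}\{(z,u):w(z,u)\le t\}\le C_nt^{(n+1)/2},\tag{10}$$

where the measure is the product of volume and spherical measure. Since $K\subset[-1,2]^n$, we may assume $t\le\frac12$.

Let $w(z,u)\le t$, put $p=z+u$, and let $\pi(p)$ be the point of $K$ nearest to $p$. Then $1-t\le|p-\pi(p)|\le1$. By Steiner's formula, this confines $p$ to a set of volume at most $C_nt$. The projection inequality gives

$$|u-(p-\pi(p))|^2=|z-\pi(p)|^2\le1-|p-\pi(p)|^2\le2t.$$

For each $p$, this confines $u$ to a set of spherical measure at most $C_nt^{(n-1)/2}$. The map $(z,u)\mapsto(p,u)$ preserves measure, so (10) follows.

For $x\in X$, let $K_x^\circ$ be the polar of $K-x$. Then

$$\int w(x,u)^{-n}du=n\operatorname{vol}K_x^\circ,\qquad\|h\|_x=\max_{a\in K_x^\circ}|a\cdot h|.$$

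Choose $a_1,\dots,a_n\in K_x^\circ$ with the largest absolute determinant $G$. Then $\operatorname{vol}K_x^\circ\ge G/n!$. By Cramer's rule, the unit ball of $\|\cdot\|_x$ contains $\{h:\sum_i|a_i\cdot h|\le1\}$, whose volume is $2^n/(n!\,G)$. Thus the set $U_x=\{z:\|z-x\|_x\le\rho/4\}$ satisfies

$$\operatorname{vol}(U_x)\int w(x,u)^{-n}du\ge c_n.$$

The sets $U_x$ are disjoint by Lemma 1(e). On $U_x$ we have $\frac12\le w(z,u)/w(x,u)\le2$, and $w(x,u)\ge\delta$ by (9). Using (10), we obtain

$$c_n|X|\le\iint_{w\ge\delta/2}w^{-n}\,dz\,du\le C_n\sum_{j\ge0}(2^{j-1}\delta)^{-n}(2^j\delta)^{(n+1)/2}\le C_n\delta^{-(n-1)/2}.\qquad∎$$

## Convergence and comparison with the best partition

For a finite set $Z\subset\Omega$, let

$$\varphi_Z(x)=\max\Big\{\sum_{z\in Z}\lambda_zf(z):\ \lambda\ge0,\ \sum_z\lambda_z=1,\ \sum_z\lambda_zz=x\Big\},$$

with $\varphi_Z=-\infty$ outside $\operatorname{conv}Z$. This is the best lower estimate of $f$ that follows from concavity and the values on $Z$.

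**Definition 3:** $N(\varepsilon)$ is the least number of sets $Z_1,\dots,Z_N\subset\Omega$, each with at most $2^n$ points, such that $\max_j\varphi_{Z_j}\ge f^*-\varepsilon$ on $D$. Further, $\nu(\varepsilon)$ is the least size of a single set $Z\subset\Omega$ with $\varphi_Z\ge f^*-\varepsilon$ on $D$.

If $Z$ is the vertex set of a rectangle or simplex $M$, then $\varphi_Z$ dominates every convex underestimator of $f$ on $M$. Hence a partition in $\Omega$ that proves the bound $f^*-\varepsilon$ by convex underestimation has at least $N(\varepsilon)$ such elements, deleted ones included. This holds for all branching rules and all relaxations of the constraints. In particular, it holds for every run of the algorithm in [2, Theorem 1] that reaches this bound.

**Theorem 1:** Let $n\ge2$ and $D\ne\emptyset$, and let $f$ be concave on an open convex set containing $\Omega$.

(i) For $\varepsilon>0$, the algorithm stops with a point $x^r\in D$ such that $\beta_r\le f^*\le f(x^r)\le\beta_r+\varepsilon$. The number of steps and the number of values of $f$ are both at most

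$$C_n\min\{N(\varepsilon)L^{n-1},\ \delta^{-(n-1)/2}\}.\tag{11}$$

(ii) For $\varepsilon=0$, either the algorithm stops at a global minimizer, or $\lim\beta_r=f^*=\lim\alpha_r$ and every accumulation point of $\{x^r\}$ is a global minimizer.

**Proof:** (i) Put $K=K(f^*-\varepsilon)$ and $\eta=\delta/\theta$. If $x\in D$ and $h\in[-\delta,\delta]^n$, then $x+h/\eta\in\Omega$, and concavity gives

$$f(x+h)\ge(1-\eta)f^*+\eta(f^*-\Delta)\ge f^*-\varepsilon.\tag{12}$$

So $D+[-\delta,\delta]^n\subset K$. Covering $D$ by small cubes shows that $N(\varepsilon)$ and $\nu(\varepsilon)$ are finite.

Suppose that Steps $0,\dots,R$ are completed. Then $K\subset K(\gamma_R)$, by Lemma 3 if $R\ge1$ and trivially if $R=0$. Hence $X_R$ is separated in $K$ and satisfies (9). Lemma 6 gives $|X_R|\le C_n\delta^{-(n-1)/2}$.

Next take $Z_1,\dots,Z_{N(\varepsilon)}$ as in Definition 3. The polytope

$$\Big\{\lambda\ge0:\ \sum_{z\in Z_j}\lambda_z=1,\ \sum_{z\in Z_j}\lambda_zf(z)\ge f^*-\varepsilon\Big\}$$

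is the intersection of a simplex with one half-space, and has at most $|Z_j|^2\le4^n$ vertices. Its image under $\lambda\mapsto\sum\lambda_zz$ lies in $K$ by concavity. By Carathéodory's theorem, this image is a union of at most $C_n$ simplices. The images cover $D$, and $X_R$ lies on the boundary of $\operatorname{conv}D$. Lemma 5 therefore gives $|X_R|\le C_nN(\varepsilon)L^{n-1}$.

Lemma 4 now bounds $R$, so the algorithm stops. It also gives (11), since r.1 uses no new values. The inequalities for the output follow from Lemma 3.

(ii) The tolerance affects only the stopping test, and $\alpha_r-\beta_r=(\alpha_r-\gamma_r)/4$ is nonincreasing. If the run is infinite, (i) shows that this gap tends to zero. The assertions follow from $\beta_r\le f^*\le\alpha_r=f(x^r)$, the closedness of $D$ and the continuity of $f$. ∎

The comparison extends to methods that use no partitions. By a *method* we mean any procedure that knows $D$ and $\varepsilon$, makes queries at points of $\Omega$, and returns a point of $D$. Each query reveals the value of $f$ and its set of supergradients.

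**Corollary 1:** Suppose that a deterministic method returns an $\varepsilon$-optimal point of $D$ for every concave objective, and makes $Q$ queries on $f$. Then $\nu(\varepsilon)\le Q+1$, and the number of values used by our algorithm on $f$ is at most

$$C_n\,\nu(\varepsilon)^{\lceil n/2\rceil}L^{n-1}.\tag{13}$$

**Proof:** Let $Z$ consist of the query points and the returned point. Suppose that $\varphi_Z(x)<f^*-\varepsilon$ for some $x\in D$. Linear programming duality gives an affine function $a$ with $a>f$ on $Z$ and $a(x)<f^*-\varepsilon$. The objective $\min\{f,a\}$ coincides with $f$ near $Z$. On this objective the method returns the same point, which is not $\varepsilon$-optimal. This contradiction proves $\nu(\varepsilon)\le Q+1$.

Now let $Z$ attain $\nu(\varepsilon)$. Triangulate $\operatorname{conv}Z$, with vertices in $Z$, so that $\varphi_Z$ is affine on each simplex. By the upper bound theorem, a triangulation with at most $\nu$ vertices in dimension at most $n$ has at most $C_n\nu^{\lceil n/2\rceil}$ simplices [9]. Since $\varphi_Z=f$ on $Z$, the vertex sets of these simplices are admissible in Definition 3. Thus $N(\varepsilon)\le C_n\nu(\varepsilon)^{\lceil n/2\rceil}$, and (11) applies. ∎

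For $n=2$, the algorithm is therefore within a factor $O(L)$ of $Q+1$ for every correct deterministic method, on every instance.

**Remark 1:** Let $s(x)=\sum_kx_k-n/2$ and $f=\min\{0,s\}$, and let $D$ be given by $s(x)\ge0$ and $\sum_k(x_k-\frac12)^2\le\frac14$. Triangulating $M_0\cap\{s\ge0\}$ shows that $N(\varepsilon)\le C_n$, so our algorithm uses $O(L^{n-1})$ values. Consider instead a rectangle with lower corner $a$ whose least vertex value, the bound of [2], is at least $-\varepsilon$. Its points with $s(x)=0$ satisfy $\sum_k|x_k-a_k|\le\varepsilon$. Covering $D\cap\{s=0\}$ therefore takes at least $c_n\varepsilon^{-(n-1)}$ such rectangles.

**Remark 2:** Suppose that $\nabla f$ is Lipschitz on $\Omega$, and that $f(x)-f^*\ge c\operatorname{dist}(x,X^*)^2$ on $D$ for some finite set $X^*$ and some $c>0$. Then $O(\log(1/\varepsilon))$ values suffice as $\varepsilon\to0$, with a constant that depends on the instance.

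To see this, split $E$ into the $O(\log(1/\varepsilon))$ layers $t\le f-f^*+\varepsilon<2t$, where $t=2^j\varepsilon$. Let $x,y$ lie in one layer, with $|x-y|\le\sigma\sqrt t$ and $|f(x)-f(y)|\le\sigma t$. For a small $\sigma$ independent of $t$ and $\varepsilon$, Taylor's formula gives $x\pm2(y-x)/\rho\in K(f^*-\varepsilon)$. The distance of $x$ and $y$ in this set is then at most $\rho$. The layer lies within $\sqrt{2t/c}$ of $X^*$, so it contains a bounded number of centers, and Lemma 4 applies.

## Optimality of the estimates

We use the familiar device of hiding the minimum in one of many disjoint regions [15]. In this section $\theta=1$.

**Lemma 7:** Let $H\ge2$, let $y^1,\dots,y^H\in M_0$, and let $a_1,\dots,a_H$ be affine functions with

$$0\le a_j(y^j)\le\varepsilon/2,\qquad a_i(y^j)\ge6\varepsilon\quad(i\ne j).\tag{14}$$

Put $D=\operatorname{conv}\{y^1,\dots,y^H\}$ and

$$f_0=\min_{i\ne l}\tfrac12(a_i+a_l),\qquad f_j=\min\{f_0,\ a_j+\varepsilon/2\},\quad j=1,\dots,H.$$

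Then $f_j\ge\min_ia_i$ and $\min f_j(D)-\varepsilon\le0$ for $j\geq 1$. If a possibly randomized method makes at most $Q$ queries, and returns an $\varepsilon$-optimal point with probability at least $2/3$ for each of $f_1,\dots,f_H$, then $Q+1\ge2H/3$.

**Proof:** The first inequality is clear, and the second follows from $f_j(y^j)\le\varepsilon$. The closed sets $W_j=\{x:a_j(x)+\varepsilon/2\le f_0(x)\}$ are pairwise disjoint, since a common point of $W_i$ and $W_j$ would satisfy $\frac12(a_i+a_j)<f_0$. Near each point outside $W_j$ we have $f_j=f_0$. By (14) and concavity, $f_0\ge3\varepsilon$ on $D$. Hence every $\varepsilon$-optimal point for $f_j$ lies in $W_j$.

Fix the random choices and run the method on $f_0$, cutting it off if it asks for more than $Q$ queries. The queries and the output meet at most $Q+1$ of the sets $W_j$. For every other $j$, the run on $f_j$ is identical and does not succeed. Averaging over $j$ and the random choices gives $2/3\le(Q+1)/H$. ∎

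A polytope in $M_0$ is a feasible set of the form (1). We call a finite family of objectives on it *$H$-hard* if $Q+1\ge c_nH$ for every randomized method that makes at most $Q$ queries and finds an $\varepsilon$-optimal point with probability at least $2/3$ on each member.

**Theorem 2:** For each $n\ge2$ there are $\varepsilon_n>0$ and $k_n$ with the following property. Let $0<\varepsilon\le\varepsilon_n$. In each of the cases below, there are a polytope $D\subset M_0$ and a finite family of piecewise affine concave objectives, all with $\Delta\le C_n$, as described.

(a) For any integer $1\le k\le\varepsilon^{-1/13}$: every member has $N(\varepsilon)\le4k$ and $\nu(\varepsilon)\le C_nk$, and the family is $k\log^{n-1}(1/\varepsilon)$-hard.

(b) For any integer $k_n\le k\le\varepsilon^{-1/(n+2)}$: every member has $\nu(\varepsilon)\le k+1$, and the family is $k^{\lceil n/2\rceil}$-hard.

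(c) The family is $\varepsilon^{-(n-1)/2}$-hard.

**Proof:** We apply Lemma 7 three times. In each case the coefficients of the $a_j$ are bounded in terms of $n$, which gives $\Delta\le C_n$.

(a) We place many points near each of $k$ corners of a polytope. The logarithmic count at a corner is the one known from cap coverings [5].

Let $h=1/(2k)$ and $\ell_t(x)=t^2-2tx_1+x_2$. For $i=1,\dots,k$, use the affine coordinates

$$\xi^i(x)=\big(\ell_{(2i-1)h}(x),\ \ell_{2ih}(x),\ x_3,\dots,x_n\big).$$

Put $s=\sqrt{\varepsilon/(2n)}$, $b=12n$ and $\omega=\lfloor\frac12\log_b(1/s)\rfloor$. Since $k\le\varepsilon^{-1/13}$, for small $\varepsilon$ we have

$$b\sqrt s\le h^3.\tag{15}$$

For each integer vector $e$ with $\sum_le_l=0$ and all $|e_l|\le\omega$, define a point $y^{i,e}$ and a function $a_{i,e}$ by

$$\xi^i_l(y^{i,e})=sb^{e_l}\quad(l=1,\dots,n),\qquad a_{i,e}(x)=\sum_{l=1}^nsb^{-e_l}\xi^i_l(x).$$

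There are at least $c_nk\log^{n-1}(1/\varepsilon)$ pairs $(i,e)$. All the numbers $sb^{\pm e_l}$ lie in $[s^{3/2},s^{1/2}]$.

Fix $y=y^{i,e}$, and write $\xi=\xi^i(y)$, $t'=(2i-1)h$, $t''=2ih$. Interpolation in $t$ gives

$$\ell_t(y)=(t-t')(t-t'')+\xi_1\frac{t''-t}{h}+\xi_2\frac{t-t'}{h}.$$

For $t\in[0,1]$, the last two terms total at most $h^2$ in absolute value, by (15). Hence $\ell_t(y)\ge h^2$ for every multiple $t\in[0,1]$ of $h$ other than $t'$ and $t''$. Also

$$y_1=\frac{t'+t''}2+\frac{\xi_1-\xi_2}{2h}\in[t',t''],\qquad y_2=\ell_0(y)\in[h^2,\,1-h+h^2].$$

So all the points lie in

$$\Pi=\{x\in M_0:\ \ell_{jh}(x)\ge0,\ j=1,\dots,2k\},$$

on which every term of every $a_{i,e}$ is nonnegative.

We verify (14). First, $a_{i,e}(y^{i,e})=ns^2=\varepsilon/2$. If $e'\ne e$, then $e'_l\ge e_l+1$ for some $l$, so $a_{i,e}(y^{i,e'})\ge bs^2=6\varepsilon$. If $i'\ne i$, then $a_{i,e}(y^{i',e'})\ge s^{3/2}h^2\ge bs^2$ for all $e'$, by (15).

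Each objective of Lemma 7 now satisfies $f\ge0\ge f^*-\varepsilon$ on $\Pi\supset D$. The set $\Pi$ is the product of $[0,1]^{n-2}$ and a polygon with at most $2k+4$ vertices. It thus has at most $C_nk$ vertices, and is a union of at most $2k+2$ prisms with $3\cdot2^{n-2}$ vertices each. This gives the bounds on $\nu(\varepsilon)$ and $N(\varepsilon)$.

(b) We use the facets of a cyclic polytope. For $i=0,\dots,k$, let

$$t_i=i/k,\qquad w_i=(t_i,t_i^2,\dots,t_i^n),\qquad h_i=2^{-n-1}-t_i^{n+1}.$$

Consider the index sets $I$ formed by $\lceil n/2\rceil$ disjoint pairs $\{i,i+1\}\subset\{1,\dots,k\}$, together with $0$ when $n$ is even. Each has $n+1$ elements. Keep those that contain an index with $t_i\le\frac14$ and an index with $t_i\ge\frac34$. For $k\ge k_n$, at least $\max\{2,c_nk^{\lceil n/2\rceil}\}$ sets are kept.

The polynomial $\pi_I(t)=\prod_{i\in I}(t-t_i)$ vanishes at the nodes indexed by $I$, and is at least $k^{-n-1}$ at all other nodes. Define the affine function $a_I$ by

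$$a_I(t,t^2,\dots,t^n)=2^{-n-1}-t^{n+1}+\pi_I(t).$$

This is possible because the right side has degree at most $n$.

We have $|h_i|\le1$ for all $i$. Among the $h_i$ with $i\in I$, one is at least $2^{-n-2}$ and one is at most $-2^{-n-2}$. Start from unit weights on $I$, increase the weight of one of these two indices by at most $(n+1)2^{n+2}$, and normalize. In this way we obtain weights $\lambda_i\ge c_n$ $(i\in I)$ with sum $1$ and $\sum\lambda_ih_i=0$. Put $y^I=\sum_{i\in I}\lambda_iw_i$. Then

$$a_{I'}(y^I)=\sum_{i\in I}\lambda_i\pi_{I'}(t_i).$$

This is zero for $I'=I$. For $I'\neq I$ it is at least $c_nk^{-n-1}$, which exceeds $6\varepsilon$ when $\varepsilon$ is small. So (14) holds.

Each objective of Lemma 7 has $f(w_i)\ge h_i$. For $Z=\{w_0,\dots,w_k\}$, the concave function $\varphi_Z$ is therefore nonnegative at every $y^I$, and hence on $D$. Thus $\nu(\varepsilon)\le k+1$.

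(c) Let $o$ be the center of $M_0$. On the sphere $|x-o|=\frac12$, choose at least $c_n\varepsilon^{-(n-1)/2}$ points $y^j$ at mutual distances at least $\sqrt{12\varepsilon}$. The functions $a_j(x)=(y^j-o)\cdot(y^j-x)$ satisfy $a_i(y^j)=\frac12|y^i-y^j|^2$, which gives (14). ∎

In these examples $1/\delta\le C_n/\varepsilon$. Parts (a) and (c) therefore show that each term of (11) is optimal up to a constant. Part (a) with $k=1$ shows that the exponent of $L$ in (13) cannot be lowered, whatever dependence on $\nu(\varepsilon)$ is allowed. Part (b) with the largest $k$ shows that the exponent of $\nu(\varepsilon)$ cannot be lowered, whatever power of $L$ is allowed.

## Computational considerations

The constraints enter through three operations: testing a subset of $E$ for emptiness, choosing a point in it, and computing a frame. By Carathéodory's theorem, $E$ is described by a first-order formula over the reals with at most $C_n(m+1)$ atoms. The degrees and the number of variables are bounded in terms of $n$. After $r$ steps, each piece is the intersection of $E$ with a union of faces of an arrangement of at most $C_n(|X_0|+r)$ hyperplanes. All three operations are thus decision or sampling problems with bounded degrees and a bounded number of variables.

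Such problems take a number of operations polynomial in the size of the formula [6], when real arithmetic, comparisons and real roots of polynomials of bounded degree have unit cost. For fixed $n$, the total work in this model is therefore polynomial in $m$ and the quantity (11). We make no claim about bit complexity.

The algebraic operations can be avoided if nearly feasible output is acceptable, because the proof of Theorem 1 uses only the compactness of $D$. Let $D'\supset D$ be the union of the rectangles of a uniform partition of $M_0$ that survive the Lipschitz deletion test of [2], with fixed Lipschitz constants. For $D'$ the set $E$ is finite, so the three operations reduce to finite searches and linear algebra. The algorithm applied to $D'$ returns a valid lower bound for (1), together with a point of value at most $f^*+\varepsilon$. The constraint violation of this point is at most proportional to the mesh size.

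By compactness, $D'\subset D+[-\delta,\delta]^n$ once the mesh is fine enough. In that case (11) still holds, with the numbers $N(\varepsilon)$ and $\delta$ of the original problem. Indeed, the centers are separated in $K(f^*-2\varepsilon)$ by Lemma 3, and (9) follows from the computation (12) with $2\eta$ in place of $\eta$. As $S$ ranges over the simplices in the proof of Theorem 1, the polytopes $(1-\eta)S+\eta\Omega$ cover $D'$ and lie in $K(f^*-2\varepsilon)$. Each is a union of at most $C_n$ simplices, so Lemmas 4–6 apply as before. Constructing $D'$ uses no values of $f$, although it may require many constraint evaluations.

## Concluding remarks

For problem (1) in fixed dimension, with exact treatment of the constraints, the convergence statement of [2] can be strengthened to an estimate that holds instance by instance. Measured in objective values, the price of not knowing the best partition is at most of order $\log^{n-1}(1/\varepsilon)$. When $m$ is unrestricted, no method can guarantee a smaller order.

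Two questions remain open. We have not tried to reduce the constants $C_n$, and the subdivision in r.3 is too fine for direct practical use. We also do not know whether a smaller power of the logarithm is possible when the number of quadratic constraints is fixed.
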